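\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Sketching and Sparsification Are Equivalent\\ for Symmetric Losses on the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
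Let $f\colon\Z\to\R_+$ be symmetric with $f(0)=0$, and for a vector $y$ write
\[
f(y)=\sum_i f(y_i).
\]
There are two standard ways to compress such a sum. A \emph{sketch} approximates $f(y)$ for one vector $y$ that arrives as a turnstile stream. A \emph{sparsifier} of a matrix $A\in\Z^{m\times d}$ is a reweighted subset of its rows that approximates $f(Ax)$ for all $x\in\Z^d$ with $\|Ax\|_\infty\le M$ at once.

\medskip
We prove that $f$ has polylogarithmic sketches at every fixed accuracy if and only if it has sparsifiers with $d\cdot\polylog(mM)$ rows at every fixed accuracy. No monotonicity, growth or smoothness is assumed. Moreover, the sparsifiers can be drawn from one distribution on the rows that \emph{does not depend on $f$}. It is built from the single loss $1-\cos$, and it achieves nearly linear size for every loss for which this is possible in the worst case.

\medskip
We also go beyond the nearly linear regime. For every loss with $f(a+b)=O(f(a)+f(b))$, monotone or not, we give a formula for the worst-case size of an $\epsilon$-sparsifier. It is tight up to a factor $\poly(\epsilon^{-1}\log(mM))$, a constant factor in $\epsilon$, and a factor $\sqrt d\,\polylog(mM)$ in $M$. For example, doubling the squared loss on the odd integers raises the size from about $d$ to about $d^2$. All results concern size; we do not give polynomial-time constructions.
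\end{abstract}

\section{Introduction}

A \emph{loss} is a function $f\colon\Z\to\R_+$ with $f(-z)=f(z)$ and $f(0)=0$. The \emph{$f$-moment} of an integer vector $y$ is $f(y)=\sum_i f(y_i)$. We write $[-M,M]$ for the integers of absolute value at most $M$. Two lines of research ask which $f$-moments can be compressed.

\begin{description}
\item[Sketching] A vector $y\in\Z^n$ starts at zero and receives a stream of updates $y_v\gets y_v+\Delta$. Its final value lies in $[-M,M]^n$. Let $S_f(n,M,\epsilon)$ be the least number of bits that a one-pass algorithm must keep between updates to output $(1\pm\epsilon)f(y)$ with probability $2/3$. As in \cite{Wan24}, the algorithm has a random oracle. We call $f$ \emph{tractable} if $S_f(n,M,\epsilon)\le\polylog(nM)$ for every fixed $\epsilon>0$.

\item[Sparsification] For $A\in\Z^{m\times d}$ let $Y(A)=\{Ax:x\in\Z^d\}\cap[-M,M]^m$. An \emph{$\epsilon$-sparsifier}, or coreset, is a vector $w\in\R_+^m$ such that
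\[
\Big|\sum_{i}w_if(y_i)-f(y)\Big|\le\epsilon f(y)\qquad\text{for all }y\in Y(A).
\]
Its \emph{size} is its number of nonzero weights. Let $N_f(m,d,M,\epsilon)$ be the least size that suffices for every $A\in\Z^{m\times d}$. We call $f$ \emph{sparsifiable} if $N_f(m,d,M,\epsilon)\le d\cdot\polylog(mM)$ for every fixed $\epsilon>0$.
\end{description}

Sparsification covers the regression objective $f(Ax-b)$, since $b$ can be appended to $A$ as a column. Neither task contains the other. A sketch may mix coordinates freely and need only succeed on one vector. A sparsifier is chosen with knowledge of $A$, but it may only select rows, and it must succeed on exponentially many vectors.

\paragraph{Tractable moments.}
The question of which moments are tractable goes back to Alon, Matias and Szegedy \cite{AMS99}. It was answered for increasing functions in \cite{BO10}, and for all but the ``nearly periodic'' functions in \cite{BCWY16}. Wang \cite{Wan24} showed that one sketch estimates positive combinations of the harmonics $1-\cos(\gamma z)$, under a mild condition on their range. These include many nearly periodic functions. Wang set the goal of finding one summary that serves every tractable $f$.

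\paragraph{Sparsifiable losses.}
For $f(z)=|z|^p$ the right size is $d^{\max(1,p/2)}$ up to logarithms; see \cite{BLM89,LWW21,JLLS24}. Jambulapati, Lee, Liu and Sidford \cite{JLLS24} obtain nearly linear size when $\sqrt f$ is ``auto-Lipschitz'' and grows at least polynomially, which covers the Huber loss. Different arguments sparsify linear codes \cite{KPS24} and abelian Cayley graphs \cite{BKMT26}. These correspond to the periodic losses $\ind{q\nmid z}$ and $1-\cos(2\pi z/q)$.

\medskip
This leaves two gaps.
\begin{description}
\item[Gap 1: Sufficient conditions only] The results above do not say where sparsifiability ends. The examples do suggest an answer, since they are all tractable and since both properties fail for $|z|^p$ exactly when $p>2$.
\begin{center}\emph{Are the sparsifiable losses exactly the tractable ones?}\end{center}
\item[Gap 2: A separate method for each family] Lewis weights reflect the real geometry of $A$, while code sparsifiers reflect its structure modulo a prime. One must know the family of losses before choosing the rows.
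\begin{center}\emph{Does one distribution on the rows serve every sparsifiable loss?}\end{center}
\end{description}

\paragraph{Our Contribution: An Equivalence and a Universal Sampler.}
We answer both questions positively. We give every row of $A$ a \emph{harmonic score}, defined without reference to $f$. Suppose that the $f$-moment of an $m$-dimensional stream has any sketch of $S$ bits. Then sampling $dS\cdot\poly(\epsilon^{-1}\log(mM))$ rows by these scores gives a sparsifier. Conversely, if $f$ needs large sketches, then some matrices need large sparsifiers, however the rows and weights are chosen. For losses that satisfy a relaxed triangle inequality we also find the optimal size in each dimension $d$, up to the slack stated in Theorem~\ref{thm:size}.

\subsection{Insight: How Can One Loss Stand In for All the Others?}

Let $h(z)=1-\cos(2\pi z/q)$ for a large modulus $q$. The vectors $Ax$ form a group, so they are closed under multiplication by an integer $\gamma$. Hence
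\[
\underbrace{\sum_i\big(1-\cos(2\pi\gamma y_i/q)\big)}_{\text{harmonic moment of $y$ at frequency $\gamma$}}
=\underbrace{h(\gamma y)}_{\text{$h$-moment of another vector of the group}}.
\]
So the $h$-moment on this group already determines all the harmonic moments of \cite{Wan24} with period $q$.

A general tractable $f$ is not a positive combination of harmonics. We therefore use harmonics to \emph{locate} the coordinates of $y$, and evaluate $f$ afterwards. Consider the noisy observation
\[
W=\gamma y+Z \pmod q,
\]
where $Z$ is a vector of the group drawn with probability proportional to $e^{-t\,h(Z)}$. The random frequency $\gamma$ is tuned to $f$, but the noise is not. All but about $d/t$ coordinates of $Z$ are biased towards zero, and on those coordinates a few observations reveal $y_i$ approximately. On the other hand, an observation carries little information when $f(y)$ is small. So there are few essentially different vectors of small loss, and a union bound shows that sampling works. The score of a row is the least $t$ at which its noise is biased, and this does not involve $f$.

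It remains to decide how accurately $y_i$ must be known in order to approximate $f(y_i)$. This turns out to be the quantity that also governs the space of a sketch.

\subsection{Organization}
Section~\ref{sec:tech} defines the parameters and states the results. Section~\ref{sec:scores} constructs the scores, and Section~\ref{sec:sampling} analyzes sampling. Section~\ref{sec:lower} proves the lower bounds for sparsifiers. Section~\ref{sec:stream} relates the parameters to streaming space, and Section~\ref{sec:main} completes the proof of the main theorem. Examples are worked out in Appendix~\ref{sec:examples}.

\section{Technical Introduction \& Related Work}\label{sec:tech}

Throughout, $m,n,M\ge2$, the loss $f$ is not identically zero on $[-M,M]$, and $\epsilon>0$ is at most a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We set
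\[
q=8mM,\qquad L=\ln(4q),\qquad h(z)=1-\cos(2\pi z/q).
\]

\subsection{Path Length and Steepness}

\begin{definition}[path length]
For $\theta>0$ and $z\in\Z$, let
\[
\rho_\theta(z)=\min\Big\{\sum_{j=1}^k\sqrt{\theta+f(z_j)}\;:\;k\ge0,\ z_j\in[-M,M],\ \sum_{j=1}^k z_j=z\Big\}.
\]
A minimizer is a \emph{shortest path} for $z$, with \emph{steps} $z_j$ of \emph{length} $e_j=\sqrt{\theta+f(z_j)}$.
\end{definition}

The function $\rho_\theta$ is symmetric and subadditive, and it is nondecreasing in $\theta$. Using a single step gives $\rho_\theta(z)^2\le\theta+f(z)$ for $|z|\le M$.

\begin{definition}[steepness]
An \emph{$\epsilon$-drop} is a pair $a,b\in[-M,M]$ with $f(b)<(1-\epsilon)f(a)$. Define
\begin{align*}
\kappa_f(n,M,\epsilon)&=\max\Big\{\frac{f(a)}{\rho_\theta(a-b)^2}:(a,b)\text{ an $\epsilon$-drop},\ \theta=f(a)/n\Big\},\\
\kappa^*_f(D,M,\epsilon)&=\sup\Big\{\frac{f(a)}{\rho_\theta(a-b)^2}:(a,b)\text{ an $\epsilon$-drop},\ \theta>0,\ \rho_\theta(a)^2\le\theta D\Big\}.
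\end{align*}
\end{definition}

Both are large when a few cheap steps change an expensive value. In $\kappa^*_f$, the expensive value must itself be reachable from zero by a short path. Taking $b=0$ shows that $\kappa_f\ge1/2$, and that $\kappa_f^*\ge1/2$ for $D\ge2$. Since $\rho_\theta(a-b)^2\ge\theta$, we also have $\kappa_f\le n$.

\subsection{Formal Statement of New Results}

\begin{theorem}[equivalence]\label{thm:main}
The following hold for every loss $f$.
\begin{description}
\item[Sketches give sparsifiers] For all $m,d,M$,
\[
N_f(m,d,M,C\epsilon)\le d\cdot S_f(m,M,\epsilon)\cdot(\epsilon^{-1}\log(mM))^{C}.
\]
\item[Sparsifiers give sketches] If $d\ge12n^2$ and $m\ge nd$, then
\[
S_f(n,M,C\epsilon)\le\frac{N_f(m,d,M,\epsilon)}{d}\cdot(\epsilon^{-1}\log(nM))^{C}.
\]
\end{description}
\end{theorem}

The first bound is achieved by a sampler that knows only one number about $f$.

\begin{theorem}[universal harmonic sampling]\label{thm:universal}
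For every $A\in\Z^{m\times d}$ and $M$ there are scores $\tau_1,\dots,\tau_m$, depending only on $A$ and $M$, with $\sum_i\tau_i=O(dL^2)$ and the following property. Let $f$ be any loss and let $K\ge\max\{1,\kappa_f(m,M,\epsilon)\}$. Keep each row $i$ independently with probability
\[
p_i=\min\{1,\;CKL^5\epsilon^{-2}\tau_i\},
\]
and give it weight $1/p_i$ if kept. With probability at least $1-1/(mM)$ the result is a $30\epsilon$-sparsifier for $f$. Its expected size is $O(KdL^7\epsilon^{-2})$.
\end{theorem}

As with the universal sketch of \cite{Wan24}, the probability bound holds for each $f$ separately.

\begin{corollary}[zero--one law]\label{cor:law}
For every loss $f$ the following are equivalent.
\begin{enumerate}
\item $f$ is tractable.
\item $\kappa_f(n,M,\epsilon)\le\polylog(nM)$ for every fixed $\epsilon$.
\item For every fixed $\epsilon$, sampling with probabilities $\min\{1,\tau_i\polylog(mM)\}$ gives an $\epsilon$-sparsifier of any $A$ with probability at least $2/3$.
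\item $f$ is sparsifiable.
\end{enumerate}
\end{corollary}

For a loss that is not sparsifiable, one still wants to know the right size. Call $f$ \emph{$Q$-doubling}, for $Q\ge1$, if $f(a+b)\le Q(f(a)+f(b))$ for all $a,b\in\Z$. Such a loss may be periodic or may oscillate.

\begin{theorem}[the size in every dimension]\label{thm:size}
Let $d\ge4$, $D=1024\,dL^3$, and $\Phi=\min\{m,\;d\cdot\kappa_f^*(D,M,\epsilon)\}$.
\begin{description}
\item[Upper bound] For every loss, $N_f(m,d,M,C\epsilon)\le C\Phi L^{10}\epsilon^{-2}$.
\item[Lower bound] For every $Q$-doubling loss, $N_f(m,d,\lceil2\sqrt D\rceil M,\epsilon/10)\ge\epsilon\,\Phi/L^{O_Q(1)}$.
\end{description}
\end{theorem}

The table lists some consequences, which are verified in Appendix~\ref{sec:examples}. Here $\epsilon$ is fixed, $m$ and $M$ are sufficiently large polynomials in $d$, and logarithms are suppressed.
\begin{center}
\begin{tabular}{|l|c|}
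\hline
loss & worst-case size\\\hline
$|z|^p$ for $0\le p\le2$, Huber, Tukey, Hamming weight modulo an integer & $d$\\
positive combinations of harmonics, such as $g_{np}$ and $g_{gold}$ of \cite{Wan24} & $d$\\
$\log(1+|z|)$ times any symmetric function with values in $[1,2]$ & $d$\\
$|z|^p$ for $p>2$ (previously known) & $d^{p/2}$\\
$z^2$ for even $z$, and $2z^2$ for odd $z$ & $d^2$\\\hline
\end{tabular}
\end{center}
The same scores serve the first three lines. The last line shows that growth rate alone does not decide sparsifiability.

\subsection{Related Work}

The closest earlier result is that of \cite{JLLS24}. For a common loss on bounded integer data, Theorem~\ref{thm:universal} removes its growth hypothesis, and Corollary~\ref{cor:law} replaces its remaining hypothesis by a necessary and sufficient one. That work is stronger in other respects: it allows real data and a different loss on each row, it depends better on $\epsilon$ and on logarithms, and its algorithm is efficient. Earlier coresets for robust losses appear in \cite{CWW19,MMWY22}. Song, Wang, Yang, Zhang and Zhong \cite{SWYZZ19} ask for a regression analogue of universal sketching and treat symmetric norms.

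Strictly linear size is now known for $\ell_1$ \cite{RR26}, and size $O_\epsilon(\log|G|)$ for Cayley graphs on an abelian group $G$ \cite{BKMT26}. We do not improve these special cases. For Boolean constraints, Brakensiek and Guruswami \cite{BG25} characterize sparsifiability by non-redundancy; see also \cite{LMW26}. In spirit our main theorem resembles the equivalence of sketching and embedding for norms \cite{AKR18}.

Several of our ingredients have precedents. Random frequencies are used for sketching by Pettie and Wang \cite{PW25}. Bounding covering numbers by shifting a symmetric measure is the idea behind the dual Sudakov inequality, and it is applied to the density $e^{-\|x\|}$ in \cite{JLLS23}. Using one net for each level of magnitude goes back to \cite{BLM89}. Path length is a weighted form of the quantity in the \textsc{ShortLinearCombination} problem of \cite{BCWY16}. Section~\ref{sec:stream} adapts the methods of \cite{BJKS04,Jay09,CCF04,IW05}; we need it because \cite{BCWY16} leaves out the nearly periodic functions.

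\section{The Harmonic Scores}\label{sec:scores}

\subsection{Testing Path Length with Harmonics}

The first lemma finds a mixture of harmonics that tests whether $\rho_\theta$ exceeds a threshold. Its proof uses translates of an exponential bump, a standard device for embedding a group of small growth into Hilbert space.

\begin{lemma}[harmonic test]\label{lem:test}
Let $\theta>0$ and $0<s\le6m\sqrt\theta$. There is a distribution $\nu$ on $\Z_q$ such that $\psi(z)=\E_{\gamma\sim\nu}h(\gamma z)$ satisfies:
\begin{enumerate}
\item $\psi(z)\le L^2\rho_\theta(z)^2/s^2$ for all $z\in\Z$;
\item $\psi(z)\ge3/4$ whenever $|z|\le2M$ and $\rho_\theta(z)\ge s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\bar\rho(z)=\min_{k\in\Z}\rho_\theta(z+kq)$ is symmetric and subadditive on $\Z_q$, and $\bar\rho\le\rho_\theta$. If $|z|\le2M$ and $k\ne0$, then a path for $z+kq$ has at least $6m$ steps, so its length is at least $s$. Thus the hypothesis of part 2 implies $\bar\rho(z)\ge s$.

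Let $\beta=L/s$ and $F(a)=c_0e^{-\beta\bar\rho(a)}$, where $c_0$ is chosen so that $\sum_{a\in\Z_q}F(a)^2=1$. Since $\bar\rho(0)=0$, we have $c_0\le1$. Put $\nu(\gamma)=|\widehat F(\gamma)|^2$, using the unitary Fourier transform. By Parseval's identity $\nu$ is a distribution and
\[
1-\psi(z)=\sum_{a\in\Z_q}F(a)F(a+z).
\]
Each term is at most $e^{-\beta\bar\rho(z)}$. So if $\bar\rho(z)\ge s$, the sum is at most $qe^{-L}=1/4$. This proves part 2.

Let $u=\beta\bar\rho(z)$. The ratio $F(a+z)/F(a)$ lies in $[e^{-u},e^u]$, so
\[
F(a)F(a+z)\ge\frac{F(a)^2+F(a+z)^2}{2\cosh u}.
\]
Summing over $a$ gives $1-\psi(z)\ge1/\cosh u\ge1-u^2/2$. This proves part 1.
\end{proof}

\subsection{Frozen Rows}

Let $\Gamma=\{Ax\bmod q:x\in\Z^d\}$. This is a subgroup of $\Z_q^m$ with at most $q^d$ elements. For $t>0$ let $\mu_t$ be the distribution on $\Gamma$ with $\mu_t(z)\propto e^{-t\,h(z)}$, where $h(z)=\sum_ih(z_i)$. It is invariant under $z\mapsto-z$.

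\begin{definition}[harmonic score]
Row $i$ is \emph{$t$-frozen} if $\E_{Z\sim\mu_t}\cos(2\pi Z_i/q)\ge1/2$. Let $\mathcal T$ be the set of powers of two in $[1/m,1]$. The \emph{harmonic score} $\tau_i$ is the least $t\in\mathcal T$ for which row $i$ is $t$-frozen, or $1$ if there is none.
\end{definition}

\begin{lemma}\label{lem:gibbs}
Let $Z\sim\mu_t$.
\begin{enumerate}
\item At most $2dL/t$ rows are not $t$-frozen. Consequently $\sum_i\tau_i=O(dL^2)$.
\item For every $y\in\Gamma$, $\KL(y+Z\,\|\,Z)\le t\,h(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The entropy of $Z$ equals $t\,\E h(Z)+\ln\sum_{z\in\Gamma}e^{-th(z)}$, and it is at most $d\ln q$. The logarithm is nonnegative because of the term $z=0$. Hence $\E h(Z)\le dL/t$. Each row that is not frozen contributes more than $1/2$ to this expectation, which gives the count.

If $t\in\mathcal T$ is not the least element, then a row of score $t$ is not $(t/2)$-frozen. So the rows of score $t$ have total score at most $4dL$. The least element is below $2/m$ and contributes at most $2$. This proves part 1.

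By symmetry $\E\sin(2\pi Z_i/q)=0$. Therefore
\[
\KL(y+Z\,\|\,Z)=t\,\E[h(Z+y)-h(Z)]=t\sum_i h(y_i)\,\E\cos(2\pi Z_i/q)\le t\,h(y).\qedhere
\]
\end{proof}

\subsection{Counting Vectors of Small Loss}

\begin{lemma}[covering]\label{lem:cover}
Let $I$ be a set of $t$-frozen rows and let $f$ be any loss. Let $R>0$, $\theta=R/m$, and $Y_R=\{y\in Y(A):f(y)\le R\}$.
\begin{enumerate}
\item Every $y\in Y_R$ and $i\in I$ satisfy $\rho_\theta(y_i)^2\le64L^2tR$.
\item For $0<s\le\sqrt R$ there is a net $\mathcal N\subseteq Y_R$ with $\ln|\mathcal N|\le2+CL^3tR/s^2$ such that every $y\in Y_R$ has some $y'\in\mathcal N$ with $\rho_\theta(y_i-y_i')<s$ for all $i\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $y\in Y_R$ has $\sum_i\rho_\theta(y_i)^2\le m\theta+f(y)\le2R$. Fix $0<s\le\sqrt{2R}$ and take $\nu,\psi$ from Lemma~\ref{lem:test}. Draw $\gamma\sim\nu$ and $Z\sim\mu_t$ independently. Let $P_y$ be the law of $(\gamma,W)$, where $W=\gamma y+Z$. Since $\gamma y\bmod q\in\Gamma$, Lemma~\ref{lem:gibbs} gives
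\begin{equation}\label{eq:kl}
\KL(P_y\,\|\,P_0)\le t\,\E_\gamma h(\gamma y)=t\sum_i\psi(y_i)\le2L^2tR/s^2.
\end{equation}
For $i\in I$ and $a\in[-M,M]$ define the statistic $\chi_{i,a}=\cos(2\pi(W_i-\gamma a)/q)$. By independence and the symmetry of $Z$, its mean under $P_y$ is $(1-\psi(y_i-a))\,\E\cos(2\pi Z_i/q)$. The second factor lies in $[1/2,1]$. Hence
\begin{equation}\label{eq:gap}
\E_{P_y}\chi_{i,a}\ge\tfrac12\ \text{ if }a=y_i,\qquad\qquad
\E_{P_y}\chi_{i,a}\le\tfrac14\ \text{ if }\rho_\theta(y_i-a)\ge s.
\end{equation}

\noindent\underline{Part 1.} Assume $y_i\ne0$ and take $s=\rho_\theta(y_i)\le\sqrt{2R}$. By \eqref{eq:gap}, the means of $\chi_{i,0}$ under $P_0$ and $P_y$ differ by at least $1/4$. So these laws are at total variation distance at least $1/8$. Pinsker's inequality gives $\KL(P_y\|P_0)\ge1/32$, and \eqref{eq:kl} gives the claim.

\medskip
\noindent\underline{Part 2.} Let $\mathcal N$ be a maximal subset of $Y_R$ in which any two distinct vectors have $\rho_\theta(y_i-y_i')\ge s$ for some $i\in I$. By maximality it is a net.

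Choose $y\in\mathcal N$ uniformly and observe $r=\lceil CL\rceil$ independent samples from $P_y$. By Hoeffding's inequality, with probability at least $1/2$ the empirical means of all the at most $m(2M+1)$ statistics are within $1/10$ of their expectations. In that case, by \eqref{eq:gap}, $y$ is the only $y'\in\mathcal N$ for which every $\chi_{i,y_i'}$, $i\in I$, has empirical mean at least $3/8$.

The mutual information between $y$ and the samples is at most $r\max_y\KL(P_y\|P_0)$. Fano's inequality and \eqref{eq:kl} now give $\frac12\ln|\mathcal N|\le\ln2+2rL^2tR/s^2$.
\end{proof}

\section{Analysis of Sampling}\label{sec:sampling}

We treat one scale $R$ at a time, and few scales are needed. Let
\begin{equation}\label{eq:scales}
\mathcal R=\{2^kf(z):1\le z\le M,\ f(z)>0,\ 0\le k\le\lceil\log_2m\rceil\}.
\end{equation}
For $y\in[-M,M]^m$ we have $\max_if(y_i)\le f(y)\le m\max_if(y_i)$. So either $f(y)=0$, or $f(y)\in(R/2,R]$ for some $R\in\mathcal R$.

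\subsection{Layers}

Given $R$, put $\lambda_j=2^{-j}R$ and $\phi_j(u)=\min(u,2\lambda_j)-\min(u,\lambda_j)$. For $0\le u\le R$ and $J\ge1$,
\begin{equation}\label{eq:layers}
u=\min(u,\lambda_J)+\sum_{j=1}^J\phi_j(u).
\end{equation}

\begin{lemma}\label{lem:layers}
Let $u,u'\ge0$. Suppose that $\max(u,u')\le\lambda_j$ or that $\min(u,u')\ge(1-\epsilon)\max(u,u')$. Then
\[
|\phi_j(u)-\phi_j(u')|\le2\epsilon u\cdot\ind{\lambda_j/2<u<4\lambda_j}.
\]
The right-hand sides sum over $j$ to at most $6\epsilon u$.
\end{lemma}
\begin{proof}
If the left side is nonzero, then $\max(u,u')>\lambda_j$ and $\min(u,u')<2\lambda_j$. So the second alternative holds, which gives $\lambda_j/2<u<4\lambda_j$ and $|u-u'|\le2\epsilon u$. The function $\phi_j$ is $1$-Lipschitz. The indicator is nonzero for at most three values of $j$.
\end{proof}

\subsection{Sampling Frozen Rows}

The next lemma is stated for a function $g\le f$ because Section~\ref{sec:iterate} applies it to a smoothed copy of $f$.

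\begin{lemma}[one sampling step]\label{lem:step}
Let $I$ be a set of $t$-frozen rows, and let $1/m\le t\le p\le1$, $K\ge1$, $R>0$ and $\theta=R/m$. Let $0\le g\le f$ on $[-M,M]$. Suppose that
\begin{equation}\label{eq:stable}
K\rho_\theta(a-b)^2<g(a)\quad\Longrightarrow\quad g(b)\ge(1-\epsilon)g(a)
\end{equation}
for all $a,b\in[-M,M]$ with $f(a),f(b)\le R$ and $\rho_\theta(a)^2,\rho_\theta(b)^2\le64L^2tR$. Let $w_i$, $i\in I$, be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Then with probability at least $1-e^{-10L}$, every $y\in Y_R$ satisfies
\[
\Big|\sum_{i\in I}(w_i-1)g(y_i)\Big|\le28\epsilon\sum_{i\in I}g(y_i)+\frac{CL^4tKR}{\epsilon p}.
\]
\end{lemma}
\begin{proof}
By part 1 of Lemma~\ref{lem:cover}, \eqref{eq:stable} applies to all entries $y_i$ with $y\in Y_R$ and $i\in I$. This includes the value $0$. Let $J=\lceil3\log_2m\rceil$. For $1\le j\le J$ let $\mathcal N_j$ be the net of Lemma~\ref{lem:cover} with $s^2=\lambda_j/K$.

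\medskip
\noindent\underline{Net points.} We claim that with probability at least $1-e^{-10L}$, all $j\le J$ and $y'\in\mathcal N_j$ satisfy
\begin{equation}\label{eq:net}
\Big|\sum_{i\in I}(w_i-1)\phi_j(g(y'_i))\Big|\le\epsilon\sum_{i\in I}\phi_j(g(y'_i))+\frac{CL^3tKR}{\epsilon p}.
\end{equation}
Suppose first that $\lambda_j\ge64L^2tKR$. If $g(y_i')>\lambda_j$, then \eqref{eq:stable} with $b=0$ gives $g(0)>0$, which is false. So every term $\phi_j(g(y_i'))$ vanishes.

Otherwise $tKR/\lambda_j>1/(64L^2)$, and so $u_j:=\ln|\mathcal N_j|+12L\le CL^3tKR/\lambda_j$. The numbers $\phi_j(g(y_i'))$ lie in $[0,\lambda_j]$; let $B$ be their sum. By Bernstein's inequality, with probability at least $1-2e^{-u_j}$ the left side of \eqref{eq:net} is at most
\[
\sqrt{2u_j\lambda_jB/p}+u_j\lambda_j/p\le\epsilon B+2u_j\lambda_j/(\epsilon p).
\]
The total failure probability is at most $2Je^{-12L}\le e^{-10L}$.

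\medskip
\noindent\underline{All points.} Let $y\in Y_R$, and let $y^{(j)}$ be its neighbor in $\mathcal N_j$. For $i\in I$ put $\tilde g_i=\sum_{j\le J}\phi_j(g(y_i^{(j)}))$. Since $K\rho_\theta(y_i-y_i^{(j)})^2<\lambda_j$, condition \eqref{eq:stable} lets us apply Lemma~\ref{lem:layers} to $g(y_i)$ and $g(y_i^{(j)})$. With \eqref{eq:layers}, this gives
\[
|\tilde g_i-g(y_i)|\le6\epsilon g(y_i)+\lambda_J,\qquad\tilde g_i\le(1+6\epsilon)g(y_i).
\]
Since $w_i\le m$, we have $\sum_i(w_i+1)\lambda_J\le2R/m\le2tR$. Let $G=\sum_{i\in I}g(y_i)$, and let $\Delta$ be the error we wish to bound. Then $\sum_{i\in I}w_ig(y_i)\le G+\Delta$. Summing \eqref{eq:net} over $j$ yields
\[
\Delta\le6\epsilon(2G+\Delta)+2tR+\epsilon(1+6\epsilon)G+\frac{CJL^3tKR}{\epsilon p}.
\]
The lemma follows because $6\epsilon\le1/2$ and $J=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Lemma~\ref{lem:gibbs} bounds the total score, and hence the expected size. Rows with $p_i=1$ cause no error. Group the other rows by score. The group of score $t$ has $t<1$, so its rows are $t$-frozen, and they are sampled at the common rate $p=CKL^5\epsilon^{-2}t$.

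We check \eqref{eq:stable} for $g=f$. If $(a,b)$ is an $\epsilon$-drop with $f(a)\le R$, then $\theta\ge f(a)/m$. Hence
\begin{equation}\label{eq:kappa}
f(a)\le\kappa_f(m,M,\epsilon)\,\rho_{f(a)/m}(a-b)^2\le K\rho_\theta(a-b)^2.
\end{equation}
This is the contrapositive of \eqref{eq:stable}.

Apply Lemma~\ref{lem:step} to every group and every $R\in\mathcal R$. The failure probability is at most $|\mathcal T||\mathcal R|e^{-10L}\le e^{-8L}$. If $f(y)=0$ there is no error. If $f(y)\in(R/2,R]$, add the errors of the $O(L)$ groups. For a large enough constant in $p_i$, the total is at most $28\epsilon f(y)+\epsilon R\le30\epsilon f(y)$.
\end{proof}

\subsection{Iterated Sampling}\label{sec:iterate}

We now prove the upper bound in Theorem~\ref{thm:size}. The gain comes from part 1 of Lemma~\ref{lem:cover}: on frozen rows, only values with a short path from zero can occur. We will sample in $T=\lceil8\ln m\rceil$ rounds, so we first smooth $f$ to keep the errors from accumulating.

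Let $K=\max\{1,\kappa_f^*(D,M,\epsilon)\}$. We may assume $K<\infty$, since $m$ rows always suffice. Put $K'=4T^2K$ and $\delta=2\epsilon/T$. Call distinct $a,b\in[-M,M]$ \emph{adjacent} if some $\theta>0$, called a \emph{witness}, satisfies
\[
\rho_\theta(a)^2,\ \rho_\theta(b)^2\le\theta D/4\qquad\text{and}\qquad K'\rho_\theta(a-b)^2<\max\{f(a),f(b)\}.
\]

\begin{lemma}[smoothing]\label{lem:smooth}
There is a function $g$ on $[-M,M]$ with $(1-\epsilon)f\le g\le f$ such that $g(b)\ge(1-\delta)g(a)$ for all adjacent $a,b$.
\end{lemma}
\begin{proof}
We first show, by induction on $k$, that $\min f\ge(1-\epsilon)\max f$ on any walk with $1\le k\le T$ edges. Let $\lambda=f(a)>0$ be the maximum on the walk. Choose a witness for each edge and let $\theta$ be the smallest one. Let $a^*$ be the endpoint of that edge with the larger loss.

We have $f(a^*)\ge\lambda/4$. For $k=1$ this is clear. For $k\ge2$, the two subwalks with $k-1$ edges share a vertex, so induction gives $f(a^*)\ge(1-\epsilon)^2\lambda$. The pair $(a^*,0)$ is a drop, so the definition of $\kappa_f^*$ gives $f(a^*)\le K\rho_\theta(a^*)^2\le K\theta D/4$. Thus $\lambda\le K\theta D$.

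Since $\theta$ is the smallest witness, every edge has $\rho_\theta$-length below $\sqrt{\lambda/K'}$. So any two vertices of the walk are at distance less than
\[
T\sqrt{\lambda/K'}=\tfrac12\sqrt{\lambda/K}\le\tfrac12\sqrt{\theta D}.
\]
It follows that $\rho_\theta(a)^2\le\theta D$, and that $K\rho_\theta(a-b)^2<f(a)$ for every vertex $b$ of the walk. By the definition of $\kappa^*_f$, no such $(a,b)$ is a drop. This completes the induction.

Let $\operatorname{dist}$ be the distance in the adjacency graph. Define
\[
g(a)=\min_b\,(1-\epsilon)^{-\operatorname{dist}(a,b)/T}f(b),
\]
where $b$ ranges over the component of $a$. Taking $b=a$ gives $g\le f$. The statement about walks gives $f(b)\ge(1-\epsilon)^{\lceil\operatorname{dist}(a,b)/T\rceil}f(a)$, so $g\ge(1-\epsilon)f$. For adjacent $a,b$ we have $g(b)\ge(1-\epsilon)^{1/T}g(a)\ge(1-\delta)g(a)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:size}]
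Let $m_0=CdK'L^5\delta^{-2}$ with $C$ large. Consider a submatrix $A'$ with $m'\ge m_0$ rows, and apply the preceding sections to it, with its own parameter $L'\le L$. Put $t=4dL'/m'$. By Lemma~\ref{lem:gibbs}, at least half of its rows are $t$-frozen.

For $\theta=R/m'$ we have $64L'^2tR\le\theta D/4$. So the function $g$ of Lemma~\ref{lem:smooth} satisfies \eqref{eq:stable} with $K',\delta$ in place of $K,\epsilon$. Sample the frozen rows with $p=1/2$ and keep the others. By Lemma~\ref{lem:step} and a union bound over the scales, with probability more than $1/2$ the $g$-moment of each $y\in Y(A')$ with $f(y)\in(R/2,R]$ changes by at most
\[
28\delta g(y)+\delta R/2\le30\delta g(y).
\]
With probability at least $1/2$, at least $m'/4$ rows are discarded. Fix an outcome with both properties.

Now start with all weights equal to $1$. In each round, group the surviving rows by weight, and apply this step to every group with at least $m_0$ rows. During the first $T$ rounds there are at most $T$ groups, because a round at most doubles a weight. While more than $2Tm_0$ rows survive, half of them lie in large groups, so a round discards at least an eighth of the rows. Since $(7/8)^T\le1/m$, within $T$ rounds at most $2Tm_0=O(dKL^{10}\epsilon^{-2})$ rows remain.

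The weighted $g$-moment has changed by a factor $(1\pm30\delta)^T=1\pm O(\epsilon)$. Since $(1-\epsilon)f\le g\le f$, the final weights are an $O(\epsilon)$-sparsifier for $f$.
\end{proof}

\section{Lower Bounds for Sparsifiers}\label{sec:lower}

\subsection{A Block Construction}

Both lower bounds use rows arranged in blocks. A query sets one block to the value $a$, moves any chosen subset of that block to $b$, and causes little loss elsewhere.

\begin{lemma}\label{lem:gadget}
Let $(a,b)$ be an $\epsilon$-drop and $\delta=\epsilon/20$. Let $U,V\in\Z^{B\times B}$. Suppose that $U$ has constant diagonal $a$, that $U+V$ has constant diagonal $b$, and that both have entries in $[-M',M']$. Suppose also that every column $\beta$ satisfies
\begin{equation}\label{eq:column}
\sum_{\alpha\ne\beta}\big(f(U_{\alpha\beta})+f(U_{\alpha\beta}+V_{\alpha\beta})\big)\le\delta f(a).
\end{equation}
If $u\ge1$ is an integer and $d\ge\rk U+u\rk V$, then $N_f(m,d,M',\epsilon/10)\ge\min\{m,Bu\}/4$.
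\end{lemma}
\begin{proof}
The hypotheses survive decreasing $u$ and passing to principal submatrices. In this way we can reach a product $Bu\le m$ that is at least half of the original $\min\{m,Bu\}$. Padding by zero rows changes nothing. So it suffices to give a matrix with $Bu$ rows of which half must be kept.

Index the rows by $(\alpha,r)\in[B]\times[u]$. For $\beta\in[B]$ and $E\subseteq[u]$, define
\[
y^{\beta,E}_{(\alpha,r)}=U_{\alpha\beta}+\ind{r\in E}V_{\alpha\beta}.
\]
These vectors generate a lattice of rank at most $\rk U+u\rk V\le d$. Take a basis of it as the columns of $A$, padded with zero columns.

Let $w$ be an $\eta$-sparsifier with $\eta=\epsilon/10$, and put $W_\beta=\sum_rw_{(\beta,r)}$. The loss of $y^{\beta,\emptyset}$ lies between $uf(a)$ and $(1+\delta)uf(a)$. This first gives $W_\beta\le(1+\eta)(1+\delta)u\le2u$ for every $\beta$. So the other blocks contribute at most $2u\delta f(a)$ to the weighted loss of $y^{\beta,\emptyset}$. Hence $W_\beta\ge(1-\eta-2\delta)u$.

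Suppose that the set $E$ of discarded rows in some block $\beta$ has $|E|\ge u/2$. The weighted loss of $y^{\beta,E}$ is at least $W_\beta f(a)$. Its true loss is at most $(1-\epsilon/2+\delta)uf(a)$. Therefore $1-\eta-2\delta\le(1+\eta)(1-\epsilon/2+\delta)$. This implies $\epsilon/2\le2\eta+3\delta=0.35\,\epsilon$, a contradiction.
\end{proof}

\subsection{Arbitrary Losses}

\begin{lemma}\label{lem:lower}
For every loss $f$ and all $d\ge12n^2$,
\[
N_f(m,d,M,\epsilon/10)\ge c\min\{m,\;\epsilon d\,\kappa_f(n,M,\epsilon)\}.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_f(n,M,\epsilon)$ and $\delta=\epsilon/20$. An identity matrix shows that $N_f\ge\min\{m,d\}$, so assume $\delta\kappa\ge1$. Take a drop $(a,b)$ that attains $\kappa$, and let $\theta=f(a)/n$. Let $z_1,\dots,z_k$ be a shortest path for $b-a$, with step lengths $e_j$ and total length $\ell$. Then $\kappa=f(a)/\ell^2$ and $k\le\ell/\sqrt\theta\le n$. Put $n_j=\lceil\delta f(a)/(\ell e_j)\rceil$. We have $n_j\le n$ and
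\[
\sum_j(n_j-1)f(z_j)\le\delta f(a),\qquad\sum_j\frac1{n_j}\le\frac1{\delta\kappa}.
\]

By Bertrand's postulate there is a prime $P$ with $\sqrt{d/12}\le P\le\sqrt{d/3}$. Note that $P\ge n$. Index the blocks by the $B=P^2$ points of the plane $\mathbb F_P^2$, and choose $k$ distinct directions. Cut each line in direction $j$ into at most $2P/n_j$ pieces, each with at most $n_j$ points. Let $U$ be $a$ times the identity, and let
\[
V_{\alpha\beta}=\sum_{j=1}^kz_j\cdot\ind{\alpha,\beta\text{ lie in the same piece in direction }j}.
\]
The diagonal of $V$ is $b-a$. Two distinct points share a piece in at most one direction. So an off-diagonal entry is $0$ or a single step $z_j$, and \eqref{eq:column} holds with $M'=M$.

Each piece contributes a matrix of rank at most one, so $\rk V\le2P^2/(\delta\kappa)$. With $u=\lfloor\delta\kappa\rfloor$ we get $\rk U+u\rk V\le3P^2\le d$ and $Bu\ge\delta\kappa d/24$. Apply Lemma~\ref{lem:gadget}.
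\end{proof}

\subsection{Doubling Losses}

For a doubling loss, several steps may share an entry of $U$ or $V$. This lets us use random partitions and compress $U$ as well.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:size}]
Let $\omega=\lceil\log_2Q\rceil$. Adding terms along a balanced binary tree gives
\begin{equation}\label{eq:doubling}
f(z_1+\dots+z_k)\le Qk^{\omega}\sum_jf(z_j).
\end{equation}
In particular $\rho_\theta(a)^2\le\theta D$ implies $f(a)\le QD^{\omega/2}\theta D$, so $\kappa^*=\kappa_f^*(D,M,\epsilon)$ is finite.

Choose $a,b,\theta$ as in the definition of $\kappa^*$, with ratio at least $\kappa^*/2$. Rescale $f$ so that $\theta=1$. Put $\ell_0=\rho_1(a)$ and $\ell_1=\rho_1(a-b)$. Replacing $b$ by $0$ if necessary, we may assume $1\le\ell_1\le\ell_0\le\sqrt D$. Let $\sigma=d/(8D)$ and $\delta=\epsilon/20$.

Let $z$ be $a$ or $b-a$. Take a shortest path $z_1,\dots,z_k$ for $z$, with step lengths $e_j\ge1$ and total length $\ell$. Put $d_j=\lceil\sigma\ell e_j\rceil$. For an integer $B$ chosen below, draw independent uniformly random maps $H_j\colon[2B]\to[d_j]$, and define
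\[
X_{\alpha\beta}=\sum_jz_j\cdot\ind{H_j(\alpha)=H_j(\beta)}.
\]
The diagonal of $X$ is $z$, and its entries have absolute value at most $kM\le\sqrt DM$. The terms with $d_j=1$ add up to a constant matrix. Every other term has rank at most $d_j\le2\sigma\ell e_j$. So $\rk X\le1+2\sigma\ell^2$.

Fix $\alpha\ne\beta$. The indicators in $X_{\alpha\beta}$ are independent, with means $1/d_j$. Moreover
\[
\sum_j\frac{1+f(z_j)}{d_j}\le\sum_j\frac{e_j}{\sigma\ell}=\frac1\sigma.
\]
Let $\xi$ be the sum of the indicators. Its mean is at most $1/\sigma$, so $\E(1+\xi)^\omega=O_Q(\sigma^{-\omega})$. Apply \eqref{eq:doubling} and condition on each indicator in turn:
\[
\E f(X_{\alpha\beta})\le Q\sum_j\frac{f(z_j)}{d_j}\,\E(1+\xi)^\omega=O_Q(\sigma^{-1-\omega}).
\]

Let $U$ and $V$ be these matrices for $z=a$ and $z=b-a$. By doubling, each term in \eqref{eq:column} has expectation at most some $\Lambda=L^{O_Q(1)}$. Put $B=\max\{1,\lfloor\delta f(a)/(4\Lambda)\rfloor\}$. If $B\ge2$, Markov's inequality shows that each column satisfies \eqref{eq:column} with probability at least $1/2$. So in some outcome $B$ columns satisfy it, and we keep the corresponding principal submatrices. If $B=1$, we keep any one index.

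Let $u=\max\{1,\lfloor d/(4\ell_1^2)\rfloor\}$. Both ranks are at most $1+d/4\le d/2$. If $u\ge2$, then $u\rk V\le2u\ell_1^2\le d/2$. Thus $\rk U+u\rk V\le d$ in all cases. Finally,
\[
Bu\ge\frac{\delta f(a)}{8\Lambda}\cdot\frac{d}{8\ell_1^2}\ge\frac{\delta d\kappa^*}{128\Lambda}.
\]
Apply Lemma~\ref{lem:gadget} with $M'=\lceil2\sqrt D\rceil M$.
\end{proof}

\section{Steepness and Streaming Space}\label{sec:stream}

\subsection{Steep Losses Need Large Sketches}

Write $\Hel^2(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$. This is at least half the square of the total variation distance. We use two published facts.
\begin{itemize}
\item \cite{BJKS04} If $X$ is a uniform bit and $\Pi$ has law $P^X$, then $I(X;\Pi)\ge\Hel^2(P^0,P^1)$, with information measured in bits.
\item \cite{Jay09} Consider a private-coin blackboard protocol in which each of $k$ players holds one bit. Let $P^E$ be the law of the transcript when the players holding $1$ are those in $E\subseteq[k]$. Then $\Hel^2(P^\emptyset,P^{[k]})\le C\sum_{j=1}^k\Hel^2(P^\emptyset,P^{\{j\}})$. (One may add silent players to make $k$ a power of two.)
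\end{itemize}

\begin{lemma}\label{lem:streamlower}
For every loss, $S_f(n,M,\epsilon/10)\ge c\,\epsilon\,\kappa_f(n,M,\epsilon)$.
\end{lemma}
\begin{proof}
Take a drop $(a,b)$ that attains $\kappa=\kappa_f(n,M,\epsilon)$, and let $\theta=f(a)/n$. Let $z_1,\dots,z_k$ be a shortest path for $a-b$, with step lengths $e_j$ and total length $\ell$. Put $\delta=\epsilon/100$ and $\pi_j=\delta\theta/(\ell e_j)$. Then $\sum_j\pi_j(\theta+f(z_j))=\delta\theta$, and so
\[
\sum_j\pi_j\le1,\qquad n\sum_j\pi_jf(z_j)\le\delta f(a),\qquad\sum_j\frac1{\pi_j}=\frac n{\delta\kappa}.
\]

Give each coordinate $v$ an independent owner $O_v$. It is player $j$ with probability $\pi_j$, and nobody with the remaining probability. Let $X_{j,v}$ be a fresh uniform bit if $O_v=j$, and $0$ otherwise. The players run an $S$-bit algorithm in turn. Player $j$ adds $z_jX_{j,v}$ to each coordinate $v$ and writes down the memory state. Let $\Pi$ be the list of states, and let $\Omega$ be the random oracle.

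Given $O$ and $\Omega$, all the bits are independent. The states before the $j$th are independent of player $j$'s bits, and the later states depend on those bits only through the $j$th. Hence
\[
\sum_vI(X_{j,v};\Pi\mid O,\Omega)\le I\big((X_{j,v})_v;\Pi\mid O,\Omega\big)\le S.
\]
Fix $v$, the oracle, and the owners of all other coordinates. Let $P_v^E$ be the law of $\Pi$ when each $X_{j,v}$ is forced to equal $\ind{j\in E}$. The players can draw their remaining bits privately, so this is the transcript of a private-coin protocol. The first fact gives $I(X_{j,v};\Pi\mid O,\Omega)\ge\pi_j\,\E\Hel^2(P_v^\emptyset,P_v^{\{j\}})$. Divide by $\pi_j$, sum over $j$ and $v$, and use the second fact:
\begin{equation}\label{eq:info}
\frac{nS}{\delta\kappa}\ge c\sum_v\E\Hel^2(P_v^\emptyset,P_v^{[k]}).
\end{equation}

Now add $b$ to coordinate $v$ and query the algorithm. That coordinate equals $b$ if $E=\emptyset$, and $a$ if $E=[k]$. The other coordinates lie in $[-M,M]$, and by Markov's inequality their total loss is at most $\epsilon f(a)/10$ with probability at least $0.9$. So the output exceeds $(1-\epsilon/2)f(a)$ with probability at least $2/3$ when $E=[k]$, and with probability at most $0.4$ when $E=\emptyset$. The expected total variation distance is therefore at least $4/15$. By Jensen's inequality each term in \eqref{eq:info} is at least a constant.
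\end{proof}

\subsection{Other Losses Have Small Sketches}

We use subsampled CountSketch \cite{CCF04,IW05}, and decode it with the harmonic test.

\begin{lemma}\label{lem:streamupper}
For every loss, $S_f(n,M,C\epsilon)\le\kappa_f(n,M,\epsilon)\cdot(\epsilon^{-1}\log(nM))^C$.
\end{lemma}
\begin{proof}
Use the earlier notation with $m=n$. Let $K=\max\{1,\kappa_f(n,M,\epsilon)\}$ and $J=\lceil\log_2(n/\epsilon)\rceil$.

\medskip
\noindent\underline{The sketch.} For $1\le j\le J$, let $E_j\subseteq[n]$ contain each coordinate independently with probability $p_j=\min\{1,2^{-j}\epsilon^{-2}\}$. The sets are independent of each other. For each $j$ keep $O(\log(nJ))$ independent tables. A table hashes $E_j$ into $B=\lceil CJKL^2\epsilon^{-2}\rceil$ buckets with random signs, and stores the signed sum in each bucket. Sums are kept modulo $2nM+1$, which determines their final values. For $v\in E_j$, a table gives the reading $y_v+\xi$. Here $\xi=\sum_{u\in E_j\setminus\{v\}}\eta_uy_u$, and the $\eta_u$ are independent, equal to $1$ and to $-1$ with probability $1/(2B)$ each, and otherwise $0$.

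\medskip
\noindent\underline{Decoding with a guess $R\ge f(y)$.} Let $\theta=R/n$. By Markov's inequality, with probability at least $0.99$ every $j$ satisfies
\[
\sum_{u\in E_j}\rho_\theta(y_u)^2\le200Jp_jR\le200J\epsilon^{-2}\lambda_j.
\]
Condition on such sets. At level $j$, take $\psi$ from Lemma~\ref{lem:test} with $s^2=\lambda_j/K$. For each frequency $\gamma$,
\[
\E\,h(\gamma\xi)=1-\prod_{u\in E_j\setminus\{v\}}\Big(1-\frac{h(\gamma y_u)}B\Big)\le\frac1B\sum_{u\in E_j}h(\gamma y_u).
\]
Averaging over $\gamma$ gives $\E\psi(\xi)\le200JKL^2\epsilon^{-2}/B\le1/100$.

Call $a\in[-M,M]$ \emph{consistent} for $(j,v)$ if $f(a)\le R$ and more than half of the readings satisfy $\psi(y_v+\xi-a)\le1/10$. Let $\hat y_v^{(j)}$ be any consistent value, or $0$ if there is none. By the Markov and Chernoff bounds, with probability at least $0.99$ the true value $y_v$ is consistent for all $j$ and all $v\in E_j$. Two consistent values pass the test on a common reading. Since $h(z+z')\le2h(z)+2h(z')$, we get $\psi(\hat y_v^{(j)}-y_v)\le0.4$. Part 2 of Lemma~\ref{lem:test} then gives $K\rho_\theta(\hat y_v^{(j)}-y_v)^2<\lambda_j$.

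Define
\[
\widehat F_R=\sum_{j=1}^Jp_j^{-1}\sum_{v\in E_j}\phi_j\big(f(\hat y_v^{(j)})\big),
\]
and let $F_R$ be the same sum with $y_v$ in place of $\hat y_v^{(j)}$. By \eqref{eq:kappa} and Lemma~\ref{lem:layers}, on the events above,
\[
|\widehat F_R-F_R|\le\sum_jp_j^{-1}\sum_{v\in E_j}2\epsilon f(y_v)\ind{\lambda_j/2<f(y_v)<4\lambda_j}.
\]
The right side has unconditional mean at most $6\epsilon R$. By \eqref{eq:layers}, $|\E F_R-f(y)|\le n\lambda_J\le\epsilon R$. Since $\lambda_j/p_j=\epsilon^2R$ whenever $p_j<1$, the variance of $F_R$ is at most $\epsilon^2R^2$. The inequalities of Markov and Chebyshev now give $|\widehat F_R-f(y)|\le C_1\epsilon R$ with probability at least $0.9$, for an absolute constant $C_1$.

\medskip
\noindent\underline{Removing the guess.} The sketch does not depend on $R$. Take medians over $O(L)$ independent copies. With probability at least $2/3$, the last bound then holds for every $R\in\mathcal R$ with $R\ge f(y)$. Scan $\mathcal R$ downwards and output the first $\widehat F_R$ that is at least $R/4$. Output $0$ if there is none.

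We may assume $C_1\epsilon\le1/8$. If $f(y)=0$, the output is $0$. Otherwise the scan stops no later than at a scale with $f(y)\in(R/2,R]$. Where it stops we have $R/8\le f(y)\le R$, so the relative error is at most $8C_1\epsilon$. The space is $K\cdot\poly(L/\epsilon)$ bits, and $K\le2\kappa_f$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:streamlower} gives $\kappa_f(m,M,10\epsilon)\le C\epsilon^{-1}S_f(m,M,\epsilon)$. Apply Theorem~\ref{thm:universal} with accuracy parameter $10\epsilon$ and $K=2\kappa_f(m,M,10\epsilon)$. By Markov's inequality, some outcome is a $300\epsilon$-sparsifier of size $O(d\,S_f(m,M,\epsilon)L^7\epsilon^{-3})$. This is the first bound.

For the second, recall that $\kappa_f\le n$ and $m\ge nd$. So Lemma~\ref{lem:lower} gives $N_f(m,d,M,\epsilon)\ge c\,\epsilon d\,\kappa_f(n,M,10\epsilon)$. Now apply Lemma~\ref{lem:streamupper}.
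\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Lemma~\ref{lem:streamlower} shows that 1 implies 2. Theorem~\ref{thm:universal} shows that 2 implies 3. The bound $\sum_i\tau_i=O(dL^2)$ and Markov's inequality show that 3 implies 4. The second part of Theorem~\ref{thm:main}, with $d=12n^2$ and $m=12n^3$, shows that 4 implies 1.
\end{proof}

\begin{remark}
In high dimension the universal sampler is nearly optimal for \emph{every} loss, tractable or not. Order the steps of a shortest path from $b$ to $a$ so that they go up when below $a$ and down otherwise. The path then stays in $[-2M,2M]$ and repeats no point, so it has at most $4M$ steps. Suppressing $M$ and $\epsilon$, it follows that
\[
\kappa_f(n)^{-1/2}\le\kappa_f(m)^{-1/2}+4M/\sqrt n.
\]
Take $n=\lceil16M^2\kappa_f(m)\rceil$. For $d\ge12n^2$, Lemma~\ref{lem:lower} gives the lower bound $c\min\{m,\epsilon d\,\kappa_f(m)\}$. This matches Theorem~\ref{thm:universal} up to $\poly(L/\epsilon)$ and a constant factor in the accuracy.
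\end{remark}

\section{Conclusion}

For symmetric losses on bounded integer data, polylogarithmic sketches and nearly linear sparsifiers exist for the same functions. One set of row scores, built from the loss $1-\cos$, serves all of them. This is a row-sampling counterpart of the universality goal of \cite{Wan24}. We have not addressed the conjecture made there about the particular \textsf{SymmetricPoissonTower} sketch.

Our scores are defined by sums over as many as $q^d$ vectors, and we make no claim about computing them quickly. We have not optimized the powers of $L$ and $\epsilon^{-1}$. For losses that are neither sparsifiable nor doubling, the exact growth of $N_f$ with $d$ remains open.

\appendix
\section{Example Functions}\label{sec:examples}

\subsection{Losses of Nearly Linear Size}

An identity matrix needs $d$ rows, so only upper bounds require proof.

Suppose that $\sqrt f$ is $\Lambda$-auto-Lipschitz in the sense of \cite{JLLS24}, that is, $|\sqrt{f(z)}-\sqrt{f(z')}|\le\Lambda\sqrt{f(z-z')}$ for all $z,z'\in\Z$. Summing along a shortest path shows that every $\epsilon$-drop satisfies
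\[
\Lambda\rho_\theta(a-b)\ge\sqrt{f(a)}-\sqrt{f(b)}\ge\tfrac\epsilon2\sqrt{f(a)}.
\]
Hence $\kappa_f\le4\Lambda^2\epsilon^{-2}$. If $\sqrt f$ is subadditive, then $\Lambda=1$. This covers $|z|^p$ for $0\le p\le2$, the Huber loss, the Tukey loss $\min\{z^2,r^2\}$, and $\ind{r\nmid z}$. The function $|\sin(\gamma z/2)|$ is subadditive too. So by Minkowski's inequality it also covers every loss of the form $rz^2+\int(1-\cos\gamma z)\,\nu(d\gamma)$ with $r\ge0$ and $\nu$ a positive measure. This is the class $\mathcal F_*$ of \cite{Wan24}.

If $f$ is positive on $\{1,\dots,M\}$, then $\kappa_f$ is at most the ratio of its largest and smallest values there, because a path for a drop has a nonzero step. For the third line of the table this ratio is $O(\log M)$.

\subsection{Large Powers}

Let $f(z)=|z|^p$ with $p>2$. This loss is $2^{p-1}$-doubling. The inequality $\theta+|z|^p\ge\theta^{1-2/p}z^2$ gives $\rho_\theta(z)^2\ge\theta^{1-2/p}z^2$. So $\rho_\theta(a)^2\le\theta D$ forces $|a|\le\theta^{1/p}\sqrt D$. A drop has $|a-b|\ge\epsilon|a|/p$. Therefore $\kappa_f^*\le(p/\epsilon)^2D^{p/2-1}$.

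If $M\ge\sqrt D$, the choice $\theta=1$, $a=\lfloor\sqrt{D/2}\rfloor$, $b=0$ with unit steps gives $\kappa_f^*=\Omega_p(D^{p/2-1})$. Theorem~\ref{thm:size} thus recovers the size $d^{p/2}$.

\subsection{The Squared Loss with a Parity Weight}

Let $f(z)=z^2$ for even $z$ and $f(z)=2z^2$ for odd $z$. This loss is $4$-doubling. Since $\rho_\theta(a)\ge|a|$, the condition $\rho_\theta(a)^2\le\theta D$ gives $f(a)\le2\theta D$. Together with $\rho_\theta(a-b)^2\ge\theta$, this shows $\kappa_f^*\le2D$.

If $M\ge\sqrt D$, take $\theta=1$, an odd $a>0$ with $D/9\le a^2\le D/3$, and $b=a-1$. Then $f(b)<f(a)/2$, $\rho_1(a)^2\le1+2a^2\le D$, and $\rho_1(a-b)^2\le3$. So $\kappa_f^*\ge2D/27$. By Theorem~\ref{thm:size} the worst-case size is $d^2$ up to logarithms, although $f$ is within a factor of two of the least-squares loss.

\end{document}
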